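\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SD}{\mathcal{S}_D}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Geometric Wall: An Asymptotically Sharp Threshold for\\
Spurious Minima under Power-Law Measurement Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a Gaussian factor $U^\ast\in\R^{V\times D}$ is observed through $m$ noiseless Gaussian matrix-sensing measurements with covariance $\Sigma=\diag(j^{-s})$. We prove that, as $V\to\infty$ and then $\min(s,D)\to\infty$, the Burer--Monteiro least-squares landscape changes phase at
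\[
\frac{m}{VD}=1+\frac{\log4+o(1)}{\log\min(s,D)} .
\]
Above this ratio, every second-order critical point recovers the ground truth. At any fixed ratio between $1$ and the threshold, there are exponentially many spurious local minima. A randomly oriented power-law design gives a trap-free landscape for any fixed positive semidefinite matrix of rank $D$ from $(1+\eps)VD$ measurements, provided $D\ge4^{(1+o(1))/\eps}$ and $V\ge CD/\eps^2$. As $V\to\infty$ at fixed $D$, the constant $4$ is optimal over all covariances. In the same limit, a trap-free landscape at $(1+\eps)VD$ measurements forces a condition number doubly exponential in $1/\eps$. Finally, for $s\in[0,1]$ and every fixed $D$, the problem with $m=1.5VD$ has exponentially many spurious local minima as $V\to\infty$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A positive semidefinite $V\times V$ matrix of rank $D$ has at most $VD$ free parameters. Landscape theorems for recovering it by factored least squares ask for $m\ge CVD$ Gaussian measurements, with a large constant $C$ that comes from the Restricted Isometry Property (RIP) \cite{BNS,GJZ,Zhang21}. They do not describe the landscape when $m$ is close to $VD$.

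Kyo \cite{Kyo} ran Adam in this range, with $m=1.5VD$ and a power-law measurement covariance $\Sigma=\diag(j^{-s})$, and found that it stalls at large $s$. That paper attributes the stall to numerical precision, on the premise that the landscape has no traps. The premise is argued in two steps: the isotropic problem is benign, and rescaling by $\Sigma^{1/2}$ keeps it so. The cited theorems do not cover the first step at $1.5VD$ measurements. The second step changes the ground truth, whose eigenvalues become those of $N^\ast={U^\ast}^\top\Sigma U^\ast$. So the skew $s$ may change the landscape, and we ask by how much.

\textbf{Main claim.}
Skew removes traps, at a rate that can be computed. For a Gaussian factor $U^\ast$, as $V\to\infty$ and then $\min(s,D)\to\infty$, the critical number of measurements is
\begin{equation}
\label{eq:wall}
\boxed{\;m^\ast=VD\Bigl(1+\frac{\log4+o(1)}{\log\min(s,D)}\Bigr).\;}
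\end{equation}
The constant comes from a competition between two scales. With $m=(1+\eps)VD$, a wrong rank-$D$ matrix can fit the data with relative squared residual about $2^{-1/\eps}$, and not much less. Such a fit is locally stable when this residual is below about $\sqrt{k/D}$, where $k$ counts eigenvalues of $N^\ast$ that share one scale. The two quantities meet at $D/k=4^{1/\eps}$. For a power law, $D/k$ equals $\min(s,D)$ up to logarithms.

\textbf{Summary of results and scope.}
\begin{enumerate}
\item \textbf{No traps above the wall (\S\ref{sec:free}).} Suppose $m\ge(1+\eps)VD$ and $V\ge CD/\eps^2$. Any spectrum whose tail ratio $k_+$ satisfies $D/k_+\ge C\eps^{-19}4^{1/\eps}$ gives a trap-free landscape with high probability.
\item \textbf{Exponentially many traps below it (\S\ref{sec:traps}).} Remove at most $\eps^2D$ leading eigenvalues, and suppose the rest have stable rank $k$ with $D/k\le c\eps^64^{1/\eps}$. As $V\to\infty$, with $D$ fixed and the removed eigenvalues bounded relative to the next one, there are $e^{\eps VD/4}$ traps or more.
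\item \textbf{The wall, a universal design and its price (\S\ref{sec:wall}).} The two conditions match for power laws, which proves \eqref{eq:wall}. For large enough $D$ and $V/D$, a nonadaptive design reaches $(1+\eps)VD$ for every fixed ground truth. As $V\to\infty$, any design that does so needs $\log\kappa(N^\ast)\ge4^{(1-o(1))/\eps}$, where $\kappa$ is the condition number.
\item \textbf{The ratio $1.5$ (\S\ref{sec:threehalves}).} For $s\in[0,1]$ and fixed $D$, the premise of \cite{Kyo} fails as $V\to\infty$. It holds with high probability once $s$, $D$ and $V/D$ exceed absolute constants.
\end{enumerate}
All results concern the noiseless landscape at the exact rank. We prove nothing about the dynamics of Adam.

\section{Problem Setup}
\label{sec:setup}

\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\ast$ for the nuclear norm. The Euclidean norm of the $q$ largest singular values is $\|\cdot\|_{(q)}$. For a projection $P$, put $P^\perp=I-P$. The set of positive semidefinite $V\times V$ matrices of rank at most $D$ is $\SD$. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural, and $\eps\in(0,1]$.

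\textbf{Power-law matrix sensing.}
Let $G_1,\dots,G_m$ be independent symmetrised standard Gaussian matrices, so that $\ip{G_k}{Z}\sim\mathcal N(0,\|Z\|^2)$ for symmetric $Z$. Let $\Sigma\succ0$, and let $U^\ast\in\R^{V\times D}$ have rank $D$. Both are independent of the $G_k$. The loss is
\[
L(U)=\frac1m\sum_{k=1}^m\ip{\Sigma^{1/2}G_k\Sigma^{1/2}}{UU^\top-U^\ast{U^\ast}^\top}^2,\qquad U\in\R^{V\times D}.
\]
Scalar normalisations do not affect the landscape, so we omit those of \cite{Kyo}. The landscape is \emph{trap-free} if every $U$ with $\nabla L(U)=0$ and $\nabla^2L(U)\succeq0$ satisfies $UU^\top=U^\ast{U^\ast}^\top$. A \emph{trap} is a matrix $UU^\top$ such that $U$ is a local minimiser and $L(U)>0$.

\textbf{Whitening and spectral ratios.}
Put $W=\Sigma^{1/2}U$, $M=\Sigma^{1/2}U^\ast{U^\ast}^\top\Sigma^{1/2}$ and $(\A Z)_k=\ip{G_k}{Z}/\sqrt m$. Then
\[
L=\|\A(WW^\top-M)\|^2 ,
\]
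and $U\mapsto W$ preserves local minima and second-order critical points. The nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ of $M$ are those of $N^\ast$. Define
\[
k_+=\max_j\sum_{i\ge j}\frac{\lambda_i}{\lambda_j},\qquad
k_J=\sum_{i>J}\frac{\lambda_i^2}{\lambda_{J+1}^2}\quad(0\le J<D).
\]
Thus $1\le k_J\le k_+\le D$.

\textbf{Gaussian tools.}
Besides Gaussian concentration and $\chi^2$ tail bounds, we use four known facts.
\begin{enumerate}
\item[(G1)] If $m\ge VD$, then with probability at least $1-Ce^{-VD}$ we have $\|\A Z\|\le C\|Z\|$ for all symmetric $Z$ of rank at most $2D$. The unit symmetric matrices of rank at most $q$ have a $\frac1{10}$-net of size $e^{CqV}$ \cite{CP}.
\item[(G2)] Let $\mathsf X_{iu},\mathsf Y_{iu}$ be continuous centred Gaussian processes on compact index sets, with equal variances. Suppose $\E\mathsf X_{iu}\mathsf X_{iv}\le\E\mathsf Y_{iu}\mathsf Y_{iv}$, and $\E\mathsf X_{iu}\mathsf X_{jv}\ge\E\mathsf Y_{iu}\mathsf Y_{jv}$ for $i\ne j$. Then $\min_i\max_u\mathsf X_{iu}$ stochastically dominates $\min_i\max_u\mathsf Y_{iu}$. This remains true when the same deterministic function is added to both \cite{Gordon}.
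\item[(G3)] Let $H$ be a GOE matrix with off-diagonal variance $1/V$. Let $B\succeq0$ have fixed rank and eigenvalues $\beta_i$, and let $t>0$. As $V\to\infty$, the $i$th eigenvalue of $B+tH$ tends to $\beta_i+t^2/\beta_i$ if $\beta_i\ge t$, and to $2t$ otherwise \cite{CDF}.
\item[(G4)] Let $G$ be a $j\times(j+\ell)$ standard Gaussian matrix. Its singular values lie within $\sqrt j+t$ of $\sqrt{j+\ell}$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}. For $\ell\ge4$, also $\|G^\dagger\|_\op\le2e\sqrt{j+\ell}/\ell$ with probability at least $1-2^{-\ell}$ \cite[Prop.~10.4]{HMT}.
\end{enumerate}

\section{Sharp Lower Isometry and the Trap-Free Side}
\label{sec:free}

We first bound how well a wrong matrix can fit the data. The base $2$ in the next lemma is the source of the constant in \eqref{eq:wall}.

\begin{lemma}[Lower isometry at a fixed ground truth]
\label{lem:lower}
Let $m\ge(1+\eps)VD$ and $V\ge CD/\eps^2$. With probability at least $1-Ce^{-\eps VD/2}$,
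\[
\|\A(X-M)\|^2\ge c\,\eps^2\,2^{-1/\eps}\,\|X-M\|^2\qquad\text{for all }X\in\SD .
\]
\end{lemma}

\begin{proof}
Let $O$ be an orthonormal basis of $\col M$. For $X\in\SD\setminus\{M\}$, choose $K\in\R^{V\times D}$ with orthonormal columns, $K\perp O$ and $\col X\subset\col[O,K]$. Then $(X-M)/\|X-M\|$ has the form
\[
E(K)=[O,K]\,\Theta\,[O,K]^\top,\qquad \Theta=\Theta^\top,\quad\|\Theta\|=1,\quad\Theta_{22}\succeq0 .
\]
Fix $\Theta$ and let $K$ vary. Put $d=VD$. The matrix $\sqrt2K(\Theta_{21}\Theta_{12}+\Theta_{22}^2)^{1/2}$ lies in a fixed space of dimension $(V-D)D$, and its norm is a constant at most $\sqrt2$. Pad it with constant coordinates to get $\psi(K)\in\R^d$ with $\|\psi(K)\|^2=2$. With $Y=I-K^\top K'$, expansion gives
\begin{equation}
\label{eq:contract}
\|\psi(K)-\psi(K')\|^2-\|E(K)-E(K')\|^2=2\tr(\Theta_{22}Y\Theta_{22}Y^\top)\ge0 .
\end{equation}
For unit $u\in\R^m$ and independent standard Gaussians $g_0\in\R$, $g\in\R^m$, $h\in\R^d$, set
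\[
\mathsf X_{Ku}=\sqrt m\,\ip{u}{\A E(K)}+\sqrt2\,g_0,\qquad \mathsf Y_{Ku}=\ip gu+\ip h{\psi(K)} .
\]
The covariance of $\mathsf X$ minus that of $\mathsf Y$ is
\[
\tfrac12\|\psi(K)-\psi(K')\|^2-\tfrac12\ip u{u'}\|E(K)-E(K')\|^2 .
\]
This is zero for $K=K'$ and nonnegative by \eqref{eq:contract}. So (G2) gives, for $\Phi=\sqrt m\min_K\|\A E(K)\|$ and $\mu>0$,
\[
e^{\mu^2}\,\E e^{-\mu\Phi}\le\E e^{-\mu\|g\|}\;\E e^{\sqrt2\mu\|h\|}.
\]
Bounding the Gaussian density by its maximum and using Stirling's formula gives $\E e^{-\mu\|g\|}\le2(m/(e\mu^2))^{m/2}$. Suppose $v=d/(2\mu^2)<1$. Since $\sqrt2\mu\|h\|\le\mu^2/(1-v)+(1-v)\|h\|^2/2$,
\[
\E e^{\sqrt2\mu\|h\|}\le v^{-d/2}\exp\Bigl(\mu^2+\frac{d}{2(1-v)}\Bigr).
\]
Write $m=(1+\eta)d$, where $\eta\ge\eps$, and take $\mu^2=e^5(1+\eta)2^{1/\eta}d$. Then $v\le\min(1,\eta)/2$. Markov's inequality now gives
\[
\PP(\Phi\le\eta d/\mu)\le2\exp\Bigl[\frac d2\Bigl(-4\eta+\log(1+\eta)+\frac v{1-v}\Bigr)\Bigr]\le2e^{-\eta d}.
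\]
Moreover,
\[
\frac{(\eta d/\mu)^2}m=e^{-5}\Bigl(\frac\eta{1+\eta}\Bigr)^22^{-1/\eta}\ge\rho^2:=\frac{e^{-5}}4\,\eps^22^{-1/\eps}.
\]
Finally take a $c\rho$-net of the admissible $\Theta$. Its size is at most $(C/\rho)^{3D^2}\le e^{CD^2/\eps}\le e^{\eps d/2}$. A union bound and (G1) finish the proof.
\end{proof}

Lemma~\ref{lem:lower} will force second-order critical points to be close to $M$ in an averaged sense. Near $M$ we need a finer estimate, because $\A^\ast\A$ is far from the identity on rank-$D$ matrices.

Let $Q$ project onto $\col M$. Let $T=\{Z:Q^\perp ZQ^\perp=0\}$ be the tangent space, and let $N=T^\perp$. Subscripts $T$ and $N$ denote components of matrices and restrictions of $\A$. Put
\[
\Gamma=\A_T^\ast\A_T,\qquad\Pi=I-\A_T\Gamma^{-1}\A_T^\ast,\qquad\omega=1-\frac{\dim T}m\ge\frac\eps2,
\]
and define an operator on $T\oplus N$ by
\[
\mathcal R=\begin{pmatrix}I-\omega\Gamma^{-1}&\omega\Gamma^{-1}\A_T^\ast\A_N\\ \A_N^\ast\A_T\Gamma^{-1}&\A_N^\ast\Pi\A_N-\omega I\end{pmatrix}.
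\]
For symmetric $E$ and $S=\A^\ast\A E$, we have $E_T=\Gamma^{-1}(S_T-\A_T^\ast\A_NE_N)$. Substituting this gives the exact identity
\begin{equation}
\label{eq:pivot}
S-\omega E=\mathcal R(S_T+E_N).
\end{equation}
The identity is useful because, at a critical point, both $S_T$ and $E_N$ will have small nuclear norm.

\begin{lemma}[Corrected isometry]
\label{lem:pivot}
Let $m\ge(1+\eps)VD$, let $1\le q\le c\eps D$ be an integer, and put $\delta=C\sqrt{q/(\eps D)}$. Write $|Z|_q=\|Z\|+\|Z\|_\ast/\sqrt q$. With probability at least $1-Ce^{-qV}-Ce^{-c\eps^2m}$, we have $\|\A Z\|\ge c\eps\|Z\|$ on $T$, and
\[
|\ip Y{\mathcal RZ}|\le\delta\,|Y|_q|Z|_q\qquad\text{for all symmetric }Y,Z .
\]
\end{lemma}

\begin{proof}
The first claim is (G4). For the second, fix unit vectors $Y\in T$ and $Z\in N$. Then
\[
\ip Y{\Gamma^{-1}Y}\sim m/\chi^2_{\omega m+1},\qquad\|\Pi\A_NZ\|^2\sim\chi^2_{\omega m}/m .
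\]
Given $\A_T$, the cross term $\ip{\A_NZ}{\A_T\Gamma^{-1}Y}$ is centred Gaussian with variance $\ip Y{\Gamma^{-1}Y}/m$. Polarising the diagonal blocks, we obtain
\[
\PP(|\ip Y{\mathcal RZ}|>t)\le Ce^{-ct^2\omega m}\qquad(t\le1)
\]
for all fixed unit symmetric $Y,Z$. Since $\omega m\ge\eps VD$, a union bound over the nets in (G1) gives $|\ip Y{\mathcal RZ}|\le\delta/2$ on all pairs of net points.

A difference of two rank-$q$ matrices is a sum of two orthogonal matrices of rank at most $q$. The bound therefore extends, with $\delta$ in place of $\delta/2$, to all unit $Y,Z$ of rank at most $q$. For general $Z$, group the eigenvalues in blocks of $q$ by decreasing modulus. The resulting pieces satisfy $\sum_i\|Z_i\|\le|Z|_q$. Treat $Y$ in the same way.
\end{proof}

\begin{theorem}[Trap-free side]
\label{thm:free}
Let $m\ge(1+\eps)VD$ and $V\ge CD/\eps^2$. If
\[
D/k_+\ge C\eps^{-19}4^{1/\eps},
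\]
then the landscape is trap-free with probability at least $1-Ce^{-V}$.
\end{theorem}

\begin{proof}
Take $q=\lfloor c_1\eps^{15}D\rfloor$, with $c_1$ a small constant. Work on the events of (G1) and Lemmas~\ref{lem:lower} and~\ref{lem:pivot}. Then $\delta\le C\sqrt{c_1}\,\eps^7$.

Let $W$ be a second-order critical point. Put $X=WW^\top$, $E=X-M$ and $S=\A^\ast\A E$, and suppose $E\ne0$. Let $P$ project onto $\col X$, and let $x$ be the $D$th eigenvalue of $X$. By (G1), $\|S\|_{(D)}\le C\|E\|$.

\emph{Step 1: optimality conditions.} The gradient vanishes, so $SP=0$. The Hessian condition is
\[
2\ip S{\Delta\Delta^\top}+\|\A(W\Delta^\top+\Delta W^\top)\|^2\ge0 .
\]
Take $\Delta=wv^\top$, where $v$ is a bottom right singular vector of $W$ and $w$ is arbitrary. By (G1),
\begin{equation}
\label{eq:soc}
S\succeq-CxI,\qquad\|\A E\|^2=-\ip S{P^\perp MP^\perp}\le Cx\tr(P^\perp M).
\end{equation}
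Lemma~\ref{lem:lower} then forces $x>0$, so $P$ has rank $D$.

\emph{Step 2: localisation.} Let $e_j$ be the unit eigenvectors of $M$, and put $p_j=\|P^\perp e_j\|^2\le1$. We have $\sum_j\lambda_j^2p_j=\|P^\perp E\|^2\le\|E\|^2$. Splitting the spectrum at $\tau=\|E\|/\sqrt{k_+}$ gives
\[
\tr(P^\perp M)=\sum_j\lambda_jp_j\le\|E\|^2/\tau+k_+\tau=2\sqrt{k_+}\,\|E\| .
\]
Combining this with \eqref{eq:soc}, Lemma~\ref{lem:lower} and the hypothesis,
\begin{equation}
\label{eq:local}
\nu:=\|E\|^2/x^2\le Ck_+\eps^{-4}4^{1/\eps}\le q .
\end{equation}

\emph{Step 3: nuclear norms.} Since $P$ and $Q$ have equal rank, $P^\perp Q$ and $Q^\perp P$ have the same singular values. Also
\begin{equation}
\label{eq:angles}
Q^\perp P=Q^\perp EPX^\dagger ,
\end{equation}
so $\|P^\perp Q\|\le\sqrt\nu$. The matrix $E_N=Q^\perp XQ^\perp$ is positive semidefinite, and
\[
\tr E_N=\ip{Q^\perp P}{Q^\perp E}\le\sqrt\nu\,\|E\| .
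\]
Next, $S_T=SQ+QS-QSQ$ and $SQ=SP^\perp Q$. Hence
\[
\|S_T\|\le C\|E\|,\qquad\|S_T\|_\ast\le3\|S\|_{(D)}\|P^\perp Q\|\le C\sqrt\nu\,\|E\| .
\]
By \eqref{eq:local}, $|S_T|_q+|E_N|_q\le C\|E\|$.

\emph{Step 4: a lower bound on the residual.} Lemma~\ref{lem:pivot} and (G1) give
\[
\|\A E\|\ge c\eps\|E_T\|-C\|E_N\|,\qquad\|\A E\|^2\ge\|\Pi\A_NE_N\|^2\ge\omega\|E_N\|^2-C\delta\|E\|^2 .
\]
Use the first bound if $\|E_N\|$ is at most a small multiple of $\eps\|E\|$, and the second otherwise. For small $c_1$, both yield
\begin{equation}
\label{eq:reslow}
\|\A E\|^2\ge c\eps^3\|E\|^2 .
\end{equation}

\emph{Step 5: a contradictory upper bound.} By \eqref{eq:pivot} and Step 3, $\|S-\omega E\|_{(q)}\le C\delta\|E\|$. Put $\phi=\sqrt{\delta/\omega}\le Cc_1^{1/4}\eps^3$. Since $SP=0$, we get $\|EP\|_{(q)}\le C\phi^2\|E\|$. Then \eqref{eq:angles} gives $\|P^\perp Q\|_{(q)}\le C\phi^2\sqrt\nu$.

Let $j$ be the number of singular values of $P^\perp Q$ above $\phi$. We have $\min(j,q)\le C\phi^2\nu<q$, so $j\le C\phi^2\nu$. Let $P_1$ project onto the corresponding left singular vectors, and put $P_2=P^\perp-P_1$. Then $\|P_2Q\|_\op\le\phi$, and
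\[
P^\perp MP^\perp=P_1MP_1+P_2MP^\perp+P_1MP_2 .
\]
Because $M=QM$ and $MP^\perp=-EP^\perp$, each of the last two terms has norm at most $\phi\|E\|$ and rank at most $D$. The first term is positive semidefinite, with trace $-\tr(P_1E)\le\sqrt j\,\|E\|$. Therefore \eqref{eq:soc} gives
\[
\|\A E\|^2\le Cx\sqrt j\,\|E\|+2\phi\|S\|_{(D)}\|E\|\le C\phi\|E\|^2 .
\]
For small $c_1$ this contradicts \eqref{eq:reslow}.
\end{proof}

\section{Planted Traps}
\label{sec:traps}

We now prove a converse. In this section and in \S\ref{sec:threehalves}, $D$ is fixed, $V\to\infty$, and $m=\lfloor\alpha VD\rfloor$ with $\alpha=1+\eps$. We reset $\omega=1-1/\alpha$. An event holds \emph{overwhelmingly} if it fails with probability exponentially small in $V$. An arrow $\to$ between random quantities means that any fixed tolerance is met overwhelmingly.

Fix $J<D$ and put $r=D-J$. Write $M=M_h+F$, where $M_h$ carries the $J$ largest eigenvalues, and rescale so that $\|F\|=1$. We assume that $\lambda_1/\lambda_{J+1}$ stays bounded. Passing to subsequences, we may assume that the spectrum converges.

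Let $P$ be a rank-$r$ projection onto a subspace of $\ker M$, and put $\hat P=P/\sqrt r$. Given $\gamma>0$ and $\zeta\in(0,1)$, the \emph{planted law} $\PP_P$ changes only the distribution of $\A\hat P$:
\[
y=\A F,\qquad\A\hat P=\gamma y+\zeta\xi,\qquad y,\xi\sim\mathcal N(0,I/m)\ \text{independent}.
\]
On the orthogonal complement of $F$ and $\hat P$, the operator $\A$ keeps its law and is independent of $y,\xi$. With $\theta=1-\zeta^2$ and $\alpha_r=\alpha D/r$, define
\[
\Psi(p)=\frac12\log(1-p)-\frac{\alpha_r}2\log(1-\theta^2p^2)+\frac{\alpha_r\gamma^2p}{1+\theta p}.
\]

\begin{lemma}[From the planted law to the true law]
\label{lem:plant}
Suppose $\Psi<0$ on $(0,1)$. Let $\OO_P$ be bounded, relatively open subsets of $\SD\setminus\{M\}$, equivariant under rotations of $\ker M$. Assume:
\begin{enumerate}
\item[(i)] if $\OO_P\cap\OO_{P'}\ne\emptyset$, then $\ip{\hat P}{\hat P'}\ge p_0$, for some fixed $p_0\in(0,1)$;
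\item[(ii)] overwhelmingly under $\PP_P$, some point of $\OO_P$ has smaller $\|\A(X-M)\|$ than every point of the relative boundary of $\OO_P$.
\end{enumerate}
Then, under the true law and with probability tending to one, the number of traps is at least $\exp(-rV\max_{p\ge p_0}\Psi(p)-o(V))$.
\end{lemma}

\begin{proof}
Let $\ell_P$ be the density of $\PP_P$ with respect to the true law. Put $\mathcal Z=\int\ell_P\,dP$, where $dP$ is Haar probability measure. Condition on $y$, with $\|y\|^2=1+o(1)$. Then $\E\mathcal Z=1$. For $p=\ip{\hat P}{\hat P'}$, a two-dimensional Gaussian integral in each of the $m$ coordinates gives
\[
\E\,\ell_P\ell_{P'}=(1-\theta^2p^2)^{-m/2}\exp\Bigl(\frac{m\gamma^2\|y\|^2p}{1+\theta p}\Bigr).
\]
The overlap $p$ is the mean of the squared cosines $p_1,\dots,p_r$ of the principal angles. Their joint density \cite{AEK} is
\[
e^{o(V)}\prod_ip_i^{-1/2}(1-p_i)^{(V-D-2r-1)/2}\prod_{i<j}|p_i-p_j| .
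\]
Since $\prod_i(1-p_i)\le(1-p)^r$, for each $p_\ast\in[0,1)$ we obtain
\begin{equation}
\label{eq:second}
\E\iint_{p\ge p_\ast}\ell_P\ell_{P'}\,dP\,dP'\le\exp\bigl(rV\max_{p\ge p_\ast}\Psi(p)+o(V)\bigr).
\end{equation}
Taking $p_\ast=0$ and applying the Paley--Zygmund inequality gives $\PP(\mathcal Z\ge\frac12)\ge e^{-o(V)}$.

By (G1), the convex set $\{\sup_P\|\A\hat P\|\le C\}$ has overwhelming probability. On it, $\log\mathcal Z$ is an $O(\sqrt V)$-Lipschitz function of the underlying standard Gaussians. Extend it to the whole space with the same Lipschitz constant. Gaussian concentration and the Paley--Zygmund bound show that the extension has mean at least $-o(V)$. Hence $\mathcal Z\ge e^{-o(V)}$ with probability tending to one.

Call $P$ good if the event in (ii) holds. Without conditioning on $y$, the expected contribution of bad $P$ to $\mathcal Z$ is the planted probability of being bad, which is exponentially small. So good $P$ contribute at least $e^{-o(V)}$, with probability tending to one.

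For good $P$, the minimiser over the closure of $\OO_P$ lies in $\OO_P$. It is a local minimiser on $\SD$, so each of its factors is a local minimiser of the loss. Its loss is positive by Lemma~\ref{lem:lower}, and it gives a trap. If there are only $n_0$ traps, then by (i) the good $P$ can be partitioned into $n_0$ classes within which all overlaps are at least $p_0$. Cauchy--Schwarz gives
\[
e^{-o(V)}\le n_0\iint_{p\ge p_0}\ell_P\ell_{P'}\,dP\,dP' .
\]
Now apply \eqref{eq:second} and Markov's inequality.
\end{proof}

To check (ii), we need a lower bound on the boundary and a test point inside. For $X\in\SD$, write
\[
X=M_h+a\hat P+bF+Z,\qquad Z\perp\hat P,F,\qquad z=\|Z\|,\qquad w^2=(\gamma a+b-1)^2+\zeta^2a^2,
\]
with $w\ge0$. Note that $a,b\ge0$.

\begin{lemma}[Barriers]
\label{lem:barrier}
Let $\mathcal K\subset\SD$ be closed and bounded independently of $V$, and let $H$ be as in (G3). Suppose that overwhelmingly
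\[
\sqrt{w^2+z^2}-\frac{\ip HZ}{\sqrt{2\alpha D}}\ge t_0\qquad\text{on }\mathcal K .
\]
Then for each $\eta>0$, overwhelmingly under $\PP_P$, $\|\A(X-M)\|\ge t_0-\eta$ on $\mathcal K$.
\end{lemma}

\begin{proof}
We have $\A(X-M)=v_X+\A Z$, where $v_X=(\gamma a+b-1)y+\zeta a\xi$. Condition on $y,\xi$ and apply (G2), as in \cite{TOH}, to the processes
\begin{gather*}
\ip u{v_X+\A Z}+zg_0/\sqrt m,\\
\ip u{v_X+zg/\sqrt m}-\sqrt{V/(2m)}\,\ip HZ ,
\end{gather*}
indexed by $X\in\mathcal K$ and unit $u$. Their covariance difference is $(1-\ip u{u'})(zz'-\ip Z{Z'})/m$, which is nonnegative and vanishes for $X=X'$. The claim follows because $g_0/\sqrt m\to0$ and the Gram matrix of $y,\xi,g/\sqrt m$ tends to $I$.
\end{proof}

We will bound $\ip HZ$ using (G3) and the fact that $\ip H{X-Z}\to0$ uniformly on $\mathcal K$. Eigenvalues are Lipschitz functions of the matrix. So (G3) holds overwhelmingly, and uniformly when $t$ and the coefficients of $B$ range over a compact set. When we optimise a parameter depending on $(a,b,z)$, compactness lets us use finitely many of its values at an arbitrarily small loss.

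\begin{lemma}[Test points]
\label{lem:test}
Let $X_0=M_h+a\hat P$ with $a>0$. Let $O$ be an orthonormal basis of $\col X_0$, and put $\Xi=O^\top X_0O$. Consider $\Delta\in\R^{V\times D}$ with columns orthogonal to $\col M+\col P$. Then
\begin{equation}
\label{eq:test}
X(\Delta)=X_0+O\Delta^\top+\Delta O^\top+\Delta\Xi^{-1}\Delta^\top\in\SD .
\end{equation}
Let $\Delta(v)$ minimise $\|v+\A(O\Delta^\top+\Delta O^\top)\|$ over such $\Delta$. If $v$ is independent of this restriction of $\A$ and $\|v\|\to v_0$, then the squared minimum $\to\omega v_0^2$, and
\[
\Delta(v)^\top\Delta(v)\to\frac{v_0^2}{2\eps D}\,I .
\]
\end{lemma}

\begin{proof}
The matrix in \eqref{eq:test} equals $(O\Xi+\Delta)\Xi^{-1}(O\Xi+\Delta)^\top$. The minimisation is a Gaussian least-squares problem in dimension $d'=D(V-D-r)$. Its squared residual is $\|v\|^2$ times a $\mathrm{Beta}(\frac{m-d'}2,\frac{d'}2)$ variable. Its solution has uniform direction, and its squared norm $2\|\Delta(v)\|^2$ has the law of $\|v\|^2\chi^2_{d'}/\chi^2_{m-d'+1}$. The limits follow from $\chi^2$ tail bounds and (G4).
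\end{proof}

The last term in \eqref{eq:test} is supported on $(\col M+\col P)^\perp$. On such matrices, $\A$ is independent of $y$, $\xi$ and the restriction used in the least-squares problem.

\begin{theorem}[Trapped side]
\label{thm:traps}
Fix $D$, $\eps$ and $J\le\eps^2D$ with $J<D$. Let $m=\lfloor(1+\eps)VD\rfloor$ and $V\to\infty$. Suppose that $\lambda_1/\lambda_{J+1}$ stays bounded and
\[
D/k_J\le c\,\eps^6\,4^{1/\eps}.
\]
Then, with probability tending to one, there are at least $e^{\eps VD/4}$ traps.
\end{theorem}

\begin{proof}
Since $D/k_J\ge1$, taking $c$ small forces $\eps$ below any given absolute constant. Set
\[
\gamma^2=\eps,\qquad\zeta^2=e^52^{-1/\eps},\qquad R=\zeta/\gamma,\qquad\beta=\tfrac12\sqrt{k_J/D}.
\]
The hypothesis gives $R^2\le c_2\eps^2\beta$, with $c_2$ as small as we wish. Also $R$ is exponentially small in $1/\eps$, and $\zeta^2\le\eps$.

\emph{Step 1: the second moment.} Since $1/\alpha_r\ge1-\eps$,
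\[
2\Psi(p)/\alpha_r\le(1-\eps)\log(1-p)-\log(1-\theta p)-\log(1+\theta p)+2\eps p .
\]
For $p\le1-\eps$, use $1-\theta p\ge1-p$, together with $-\log(1-p)\le p\log(1/\eps)/(1-\eps)$ and $\log(1+\theta p)\ge p/2$. The right side is then at most $-p/4$. For $p\ge1-\eps$, use $1-\theta p\ge(1-p)^{1-\eps}\zeta^{2\eps}$. The right side is then at most
\[
\log\frac2{1+\theta p}-3\eps\le(1-\theta p)-3\eps\le-\eps .
\]
Thus $\Psi<0$ on $(0,1)$, and $\Psi\le-\eps/2$ on $[\frac12,1)$.

\emph{Step 2: the region.} Write $a=(1+\sigma)/\gamma$, so that $w^2=(\sigma+b)^2+(1+\sigma)^2R^2$. Put $z_0=8R/\eps$ and
\[
\OO_P=\{X\in\SD:\ |\sigma|<\tfrac12,\ b<\beta/2,\ z<z_0\}.
\]
This set excludes $M$, where $a=0$. If $X\in\OO_P\cap\OO_{P'}$, then $\|a\hat P-a'\hat P'\|\le\frac12$ with $a,a'\ge1/(2\gamma)$. So (i) holds with $p_0=\frac12$.

\emph{Step 3: the test point.} Put $x_\ast=1/(2\sqrt D)$. For $|\sigma|\le\frac12$, all $D$ nonzero eigenvalues of $M_h+a\hat P$ are at least $x_\ast$, because $\lambda_{J+1}=k_J^{-1/2}$. Take $a=1/\gamma$ in Lemma~\ref{lem:test}, and $v=\A(X_0-M)=R\xi$. The last term of $X(\Delta(v))$ has limiting squared norm at most
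\[
\Bigl(\frac{R^2}{2\eps D}\Bigr)^2\frac D{x_\ast^2}=\frac{R^4}{\eps^2},
\]
and its image under $\A$ is a fresh Gaussian vector. This point has $\sigma=b=0$, and its limiting $z^2$ is at most $R^2/\eps+R^4/\eps^2<z_0^2$. It therefore lies in $\OO_P$. Its limiting residual is at most
\begin{equation}
\label{eq:testvalue}
\sqrt{\omega R^2+R^4/\eps^2}\le\sqrt\omega\,R+R^3/\eps^3\le R .
\end{equation}

\emph{Step 4: the barrier.} For $X\in\SD$ and symmetric $Y$,
\[
2\ip XY-\|X\|^2\le\sum_{i\le D}\lambda_i(Y)_+^2 .
\]
Apply this on the closure of $\OO_P$, with $Y=M_h+a\hat P+\beta F+tH$, $t=\tau/\sqrt{2D}$ and $0<\tau\le\frac12$. Both $t$ and the eigenvalues of $\beta F$ are at most $x_\ast$. By (G3), the right side is at most $\|M_h+a\hat P\|^2+\tau^2+\tau^4+o(1)$. Rearranging, and using $0\le b\le\beta$,
\[
2t\ip HZ\le z^2+b^2-2\beta b+\tau^2+\tau^4+o(1)\le z^2+\tau^2+\tau^4-\beta b+o(1).
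\]
Divide by $2t\sqrt{2\alpha D}=2\tau\sqrt\alpha$ and take $\tau=z$, letting $\tau\downarrow0$ if $z=0$. Up to an arbitrarily small error, the quantity in Lemma~\ref{lem:barrier} is at least
\[
\mathcal G=\sqrt{w^2+z^2}-\frac z{\sqrt\alpha}-\frac{z_0^3}2+\frac{\beta b}{4z_0}.
\]
We also have $\sqrt{w^2+z^2}-z/\sqrt\alpha\ge\max(\sqrt\omega\,w,\ \eps z/4)$. The boundary has three parts.
\begin{itemize}
\item If $z=z_0$, then $\mathcal G\ge2R-z_0^3/2>R$.
\item If $|\sigma|=\frac12$, then $w\ge\frac14$, and $\mathcal G\ge\sqrt\omega/4-z_0^3/2>R$.
\item If $b=\beta/2$, minimising over $\sigma$ gives $w\ge R(1-b)/\sqrt{1+R^2}\ge R(1-b-R^2)$. Hence
\[
\mathcal G-\Bigl(\sqrt\omega\,R+\frac{R^3}{\eps^3}\Bigr)\ge\frac1R\Bigl(\frac{\eps\beta^2}{64}-\frac{R^2\beta}2-\frac{258R^4}{\eps^3}\Bigr)>0,
\]
because $R^2\le c_2\eps^2\beta$.
\end{itemize}
In each case $\mathcal G$ exceeds the test value in \eqref{eq:testvalue} by a margin independent of $V$. So (ii) holds. Lemma~\ref{lem:plant} gives $\exp(\eps rV/2-o(V))$ traps, and $r>D/2$.
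\end{proof}

\section{The Geometric Wall}
\label{sec:wall}

Theorems~\ref{thm:free} and~\ref{thm:traps} have the same exponential scale $4^{1/\eps}$. It remains to estimate the two spectral ratios for a power law.

\begin{lemma}[Spectral ratios of $N^\ast$]
\label{lem:spectrum}
Let $\Sigma=\diag(j^{-s})$ with $s\ge3$, let $V\ge D\ge3$, and put $n=\min(s,D)$. Suppose the rows of $U^\ast$ are independent $\mathcal N(0,\Lambda)$, with any $\Lambda\succ0$. With probability at least $1-C/D$:
\begin{enumerate}
\item[(a)] $k_+\le CD\log n/n$;
\item[(b)] if $\Lambda=I$ and $\eps\le\frac12$, some $J\le\eps^2D$ has $k_J\ge c\eps^2D/n$, with $\lambda_1/\lambda_{J+1}$ bounded independently of $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $\Lambda=\diag(\Lambda_1\ge\dots\ge\Lambda_D)$. The $\lambda_j$ are the squared singular values of $B=\Lambda^{1/2}G\Sigma^{1/2}$, where $G$ is $D\times V$ standard Gaussian. By (G4), outside an event of probability $Ce^{-cD}$, the first $bD$ columns of $G$ have operator norm at most $3\sqrt{bD}$ for every integer $b\ge1$. Split the columns from the $i$th onward into blocks of $D$. For $i\le D$ this gives
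\begin{equation}
\label{eq:tail}
\|(G\Sigma^{1/2})_{\text{columns}\,\ge i}\|_\op^2\le\sum_{b\ge0}9(b+2)D\,(i+bD)^{-s}\le CD\,i^{-s}.
\end{equation}

(a) Put $\ell=\lceil C_1(D\log s/s+\log D)\rceil$, with $C_1$ large. For $j+2\ell<D$, let $G^{(j)}$ be the upper left $j\times(j+\ell)$ block of $G$. By (G4), with probability at least $1-1/D$, all these blocks satisfy $\|G^{(j)\dagger}\|_\op\le2e\sqrt D/\ell$. The corresponding block of $B$ shows that
\[
\lambda_j\ge c\Lambda_j(j+\ell)^{-s}\ell^2/D .
\]
For an upper bound, put $i=j+2\ell$, and let $P$ project onto the span of the first $i$ columns of $B$. Let $G'$ consist of the first $j+\ell$ columns of $G$. The matrix $\Lambda^{1/2}(I-G'[G^{(j)\dagger},0])$ has its first $j$ rows equal to zero. It differs from $\Lambda^{1/2}$ by a matrix with range inside $\col P$. Hence
\[
\|P^\perp\Lambda^{1/2}\|_\op\le C\Lambda_j^{1/2}D/\ell .
\]
With \eqref{eq:tail}, this gives $\lambda_{i+1}\le\|P^\perp B\|_\op^2\le C\Lambda_j(D/\ell)^2D\,i^{-s}$. Therefore
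\[
\frac{\lambda_{j+2\ell+1}}{\lambda_j}\le C\Bigl(\frac D\ell\Bigr)^4e^{-s\ell/D}\le Cs^{4-C_1}\le\frac12 .
\]
Summing a geometric series gives $k_+\le4\ell+2\le CD\log n/n$.

(b) If $\eps^2D\le8n$, take $J=0$ and use $k_0\ge1$. Otherwise $n=s$, and we put $j_0=\lfloor\eps^2D/2\rfloor$. By (G4), the first $\lfloor D/4\rfloor$ columns of $G$ have least singular value at least $\sqrt D/4$, outside probability $Ce^{-cD}$. Together with \eqref{eq:tail},
\[
Dj^{-s}/16\le\lambda_j\le CDj^{-s}\qquad(j\le D/4).
\]
So $\lambda_{j_0}/\lambda_{2j_0}\le C2^s$. Among $\lambda_{j_0},\dots,\lambda_{2j_0}$, some run of at least $j_0/(s+C)$ consecutive eigenvalues lies within a factor of two. Let $\lambda_{J+1}$ start this run. Then $k_J\ge j_0/(4(s+C))$, and the display bounds $\lambda_1/\lambda_{J+1}$.
\end{proof}

\begin{theorem}[The geometric wall]
\label{thm:wall}
Let $\Sigma=\diag(j^{-s})$ with $s\ge3$, let $D\ge3$, and put $n=\min(s,D)$. Suppose the rows of $U^\ast$ are independent $\mathcal N(0,\Lambda)$, with $\Lambda\succ0$.
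\begin{enumerate}
\item[(a)] Suppose $n\ge C\eps^{-20}4^{1/\eps}$, $V\ge CD/\eps^2$ and $m\ge(1+\eps)VD$. Then the landscape is trap-free with probability at least $1-C/D$.
\item[(b)] Suppose $n\le c\eps^84^{1/\eps}$, $\Lambda=I$ and $m=\lfloor(1+\eps)VD\rfloor$. Then, as $V\to\infty$, there are at least $e^{\eps VD/4}$ traps with probability at least $1-C/D-o(1)$.
\end{enumerate}
In particular, fix $\eta>0$ and let $n$ be large. The conclusion of (a) holds for $m/(VD)\ge1+(\log4+\eta)/\log n$ and large $V$. That of (b) holds for $\Lambda=I$ and every fixed $\eps\le(\log4-\eta)/\log n$.
\end{theorem}

\begin{proof}
In (a), the hypothesis implies $n/\log n\ge C'\eps^{-19}4^{1/\eps}$, with $C'$ as large as we wish. Apply Lemma~\ref{lem:spectrum}(a) and Theorem~\ref{thm:free}. In (b), Lemma~\ref{lem:spectrum}(b) gives $D/k_J\le Cn/\eps^2$, and Theorem~\ref{thm:traps} applies. For the last assertion, note that $4^{1/\eps}=n^{\log4/(\log4\pm\eta)}$ at $\eps=(\log4\pm\eta)/\log n$. Also, $\eps^84^{1/\eps}$ is decreasing for small $\eps$.
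\end{proof}

Part (a) holds for every $\Lambda$. This lets us move the randomness from the ground truth into the design.

\begin{corollary}[A universal design with optimal rank requirement]
\label{cor:design}
Put $s=C\eps^{-20}4^{1/\eps}$ and $\Sigma=\Omega\diag(j^{-s})\Omega^\top$, where $\Omega$ is a $V\times V$ standard Gaussian matrix. Let $D\ge s$, $V\ge CD/\eps^2$ and $m\ge(1+\eps)VD$. For every fixed $U^\ast$ of rank $D$, the landscape is trap-free with probability at least $1-C/D$.

Conversely, fix $D\le c\eps^64^{1/\eps}$ and let $m=\lfloor(1+\eps)VD\rfloor$. For every sequence of covariances and rank-$D$ ground truths, there are at least $e^{\eps VD/4}$ traps with probability tending to one as $V\to\infty$.
\end{corollary}

\begin{proof}
The law of the whitened problem, up to rotation, depends only on the spectrum of $N^\ast$. Here $N^\ast=(\Omega^\top U^\ast)^\top\diag(j^{-s})(\Omega^\top U^\ast)$, and the rows of $\Omega^\top U^\ast$ are independent $\mathcal N(0,{U^\ast}^\top U^\ast)$. So Theorem~\ref{thm:wall}(a) applies. The converse is Theorem~\ref{thm:traps} with $J=0$, since $k_0\ge1$.
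\end{proof}

This design is badly conditioned. The next result shows that poor conditioning cannot be avoided.

\begin{corollary}[The price in conditioning]
\label{cor:price}
Let $\kappa=\lambda_1/\lambda_D$ be the condition number of $N^\ast$.
\begin{enumerate}
\item[(a)] Fix $D$ and let $m=\lfloor(1+\eps)VD\rfloor$. If $1+\log\kappa\le c\eps^84^{1/\eps}$, there are at least $e^{\eps VD/4}$ traps with probability tending to one as $V\to\infty$.
\item[(b)] Suppose the $\lambda_j$ form a geometric sequence and $\min(D,\log\kappa)\ge C\eps^{-19}4^{1/\eps}$. For $V\ge CD/\eps^2$ and $m\ge(1+\eps)VD$, the landscape is trap-free with probability at least $1-Ce^{-V}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first $\lceil\eps^2D\rceil$ eigenvalues occupy at most $1+\log_2\kappa$ dyadic windows. Starting at the fullest window gives $J\le\eps^2D$ with $k_J\ge\eps^2D/(4(1+\log_2\kappa))$. Theorem~\ref{thm:traps} then gives (a). In (b), $k_+\le1+D/\log\kappa$, and Theorem~\ref{thm:free} applies.
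\end{proof}

\begin{remark}[Link with the precision wall]
The Hessian at $U^\ast$ inherits this condition number. Choose $w\ne0$ orthogonal to the columns of $U^\ast$ and $\Sigma U^\ast$. Let $v_1,v_D$ be extreme unit eigenvectors of $N^\ast$. The directions $wv_1^\top$ and $wv_D^\top$ are orthogonal to the rotational gauge modes, and their Rayleigh quotients have ratio $(1+o(1))\kappa$. So, as $V\to\infty$ at fixed $D$, a trap-free landscape at $(1+\eps)VD$ measurements requires non-gauge curvatures that span at least $4^{(1-o(1))/\eps}$ binary orders of magnitude.
\end{remark}

\section{The Landscape at $m=1.5VD$}
\label{sec:threehalves}

Theorem~\ref{thm:wall}(a), with $\eps=\frac12$, shows that the problem of \cite{Kyo} is trap-free with probability at least $1-C/D$ once $s$, $D$ and $V/D$ exceed absolute constants. At small skew the opposite holds.

\begin{theorem}[Traps at the ratio $1.5$]
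\label{thm:flat}
Fix $D\ge1$. Let $m=\lfloor1.5VD\rfloor$ and $V\to\infty$, and suppose $\lambda_1/\lambda_D\to1$. With probability tending to one, there are at least $e^{VD/1000}$ traps. In particular, this holds when $U^\ast$ has independent standard Gaussian entries and $\Sigma=\diag(j^{-s})$ with $s\in[0,1]$.
\end{theorem}

\begin{proof}
For $s\le1$ we have $\sum_jj^{-2s}/(\sum_jj^{-s})^2\to0$. Hence $N^\ast/\tr\Sigma$ tends to $I$ in probability, and the second claim follows from the first.

Take $J=0$, so that $F=M$, and take $\gamma=0.3$ and $\zeta^2=0.03$. Appendix~\ref{app:psi} shows that $\Psi<0$ on $(0,1)$ and $\Psi\le-0.0015$ on $[0.28,1)$. Write $\varrho=\|X\|$, so that $z^2=\varrho^2-a^2-b^2$. For a large constant $\varrho_1$, put
\[
\OO_P=\{X\in\SD:\ a>0.8\varrho,\ \varrho<\varrho_1\}.
\]
This set excludes $M$, and (i) holds with $p_0=2(0.8)^2-1=0.28$.

\emph{The barrier.} All nonzero eigenvalues of $P+\sqrt D M$ tend to $1$, and $\tr X\le\sqrt D\varrho$. Thus $a+b\le\varrho+o(1)$. For $\beta\ge1$, apply (G3) to $\beta(P+\sqrt DM)+H$ to get
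\[
\ip HZ\le\sqrt D\,\bigl[(\beta+1/\beta)\varrho-\beta(a+b)\bigr]+o(1).
\]
Optimise over $\beta$. Up to an arbitrarily small error, the quantity in Lemma~\ref{lem:barrier} is at least
\[
\mathcal G=\sqrt{w^2+z^2}-\sqrt{\tfrac43\varrho(\varrho-a-b)},\qquad a+b\le\varrho .
\]
On the face $a=0.8\varrho$, we have $0\le b\le0.2\varrho$. As a function of $b$, the first term has slope at most $\sqrt{1+b^2/z^2}\le\sqrt{9/8}$ in absolute value. The subtracted term decreases at rate at least $\sqrt{5/3}$. So $\mathcal G$ is smallest at $b=0$, and
\[
\mathcal G\ge\sqrt{(1-0.24\varrho)^2+0.3792\varrho^2}-\sqrt{4/15}\,\varrho .
\]
Apply Cauchy--Schwarz with the vector $(0.297,\,0.9548)$, whose norm is below $1$. This gives
\[
\mathcal G\ge0.297+\bigl(0.9548\sqrt{0.3792}-0.07128-\sqrt{4/15}\bigr)\varrho\ge0.297 .
\]
On the face $\varrho=\varrho_1$, put $u=1-a/\varrho\in[0,0.2]$. Then
\[
\mathcal G\ge\varrho_1\bigl(\sqrt{1.8u+0.05}-\sqrt{4u/3}\bigr)-1,
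\]
which exceeds $1$ for large $\varrho_1$.

\emph{The test point.} Take $a=2.5$ in Lemma~\ref{lem:test}, so that $\Xi=(2.5/\sqrt D)I$. The vector $v=\A(X_0-M)=-0.25y+2.5\zeta\xi$ has $\|v\|^2\to\frac14$. Define
\[
\Delta_1=\Delta(v),\qquad N_1=\Delta_1\Xi^{-1}\Delta_1^\top,\qquad\Delta_2=\Delta(\A N_1).
\]
Then $\Delta_1^\top\Delta_1\to I/(4D)$ and $\|N_1\|\to0.1$. The vector $\A N_1/\|N_1\|$ is a fresh Gaussian, so $\Delta_2^\top\Delta_2\to0.01\,I/D$. Given the data that determine $\Delta_1$, the matrix $\Delta_2$ is centred Gaussian. Its covariance overwhelmingly has operator norm $O(1/m)$, so $\Delta_1^\top\Delta_2\to0$.

Put $N'=(\Delta_1+\Delta_2)\Xi^{-1}(\Delta_1+\Delta_2)^\top-N_1$. The limits above give
\[
\ip{N'}{N_1}\to0,\qquad\|N'\|^2\to\frac{0.005+0.0001}{6.25}=0.000816 .
\]
The residual at $X(\Delta_1+\Delta_2)$ is the least-squares residual of $v+\A N_1$, plus $\A N'$. Up to a vanishing component along $N_1$, the latter is another fresh Gaussian. So the squared residual tends to
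\[
\tfrac13(0.25+0.01)+0.000816<0.0875<0.297^2 .
\]
This point has $a=2.5$ and limiting $\varrho^2<6.8$, so it lies in $\OO_P$. Thus (ii) holds, and Lemma~\ref{lem:plant} finishes the proof.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Relation to prior work}

\textbf{Benign landscapes.}
The RIP theory begins with \cite{BNS,GJZ}, and its sharp constants are in \cite{ZSL,Zhang21}. For Gaussian measurements it gives $m\ge CVD$ with $C$ large, whatever the spectrum. Zhang and Zhang \cite{ZZ} reduce this requirement in a neighbourhood of the truth. McRae \cite{McRae,McRae26} proves landscape results without RIP, notably for rank-one measurements. The inequality \eqref{eq:soc}, and the idea that spare rank compensates for a poor lower isometry constant, are close to \cite{Zhang21,McRae}. In our setting spectral decay supplies the spare rank. We know of no published landscape theorem for Gaussian matrix sensing at $(1+\eps)VD$ measurements.

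\textbf{Spurious minima.}
The counterexamples of \cite{ZJSL} use specially constructed measurement operators. McRae and Zhang \cite{MZ} observe spurious minima numerically for the matrix LASSO with Gaussian measurements. Random nonlinear least squares without a planted signal is studied in \cite{FT,MS}. Theorems~\ref{thm:traps} and~\ref{thm:flat} concern typical, identifiable, noiseless instances at the exact rank.

\textbf{Algorithms and designs.}
Guarantees at order $VD$ are known for spectrally initialised gradient methods \cite{SZ,LH}. Message passing for this problem is analysed by physics methods in \cite{SSZ}. Spatial coupling \cite{KMSSZ,DJM} uses a nonuniform design to bring message passing to the information limit in sparse recovery. Corollary~\ref{cor:design} is an analogue for the whole least-squares landscape.

\textbf{Borrowed techniques.}
The exponential-moment use of Gordon's inequality in Lemma~\ref{lem:lower} follows Stojnic \cite{Stojnic}. The factor $\omega$ in \eqref{eq:pivot} is the degrees-of-freedom adjustment familiar from debiased estimation \cite{BZ}. Lemma~\ref{lem:plant} adapts the planting method of Achlioptas and Coja-Oghlan \cite{AC}, together with Frieze's combination of second moments and concentration \cite{Frieze}. The projection bound in Lemma~\ref{lem:spectrum} is the range-finder argument of \cite{HMT}. The model, and the role of $N^\ast$, come from \cite{Kyo}.

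\subsection{Limitations and practical implications}

\begin{enumerate}
\item \textbf{Asymptotic range.} The constants are not optimised. The trap-free theorem does not certify the values $s\le8$ and $D\le32$ used in \cite{Kyo}. The trap theorems send $V\to\infty$ at fixed $D$ and give no explicit $V$.
\item \textbf{Intermediate spectra.} We do not find the exact threshold at a fixed $s$ or $D$. For general spectra, Theorems~\ref{thm:free} and~\ref{thm:traps} match only when $k_+$ is close to some $k_J$ with small $J$.
\item \textbf{Dynamics.} An optimizer may avoid the traps, so Theorem~\ref{thm:flat} is consistent with the successful runs at small $s$ in \cite{Kyo}. Conversely, a trap-free landscape gives no convergence rate by itself. By Corollary~\ref{cor:price}, it comes with severe ill-conditioning near the information limit.
\end{enumerate}

\section{Conclusion}

Power-law skew changes the geometry of matrix sensing as well as its conditioning. For a Gaussian factor with $V\to\infty$ and then $\min(s,D)\to\infty$, exponentially many traps give way to a trap-free landscape at the ratio $m/(VD)=1+(\log4+o(1))/\log\min(s,D)$. For large enough rank and dimension, skew can therefore bring plain least squares arbitrarily close to the information limit for any fixed ground truth. The cost is a condition number doubly exponential in the inverse of the excess sampling ratio.

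\appendix
\section{The Second-Moment Inequality at $\alpha=3/2$}
\label{app:psi}

With $\theta=0.97$ and $\gamma^2=0.09$, the function $f=2\Psi$ is
\[
f(p)=\log(1-p)-\tfrac32\log(1-\theta^2p^2)+\frac{0.27p}{1+\theta p}.
\]
Its derivative is $\pi(p)/[(1-p)(1-\theta p)(1+\theta p)^2]$, where
\[
\pi(p)=-0.73+1.3208\,p+1.118119\,p^2-1.825346\,p^3 .
\]
We have $\pi(-\infty)=+\infty$, $\pi(0)<0$, $0<\pi(0.92)<0.0102$ and $\pi(0.93)<0$. So the cubic has one root in each of $(-\infty,0)$, $(0,0.92)$ and $(0.92,0.93)$. Starting from $f(0)=0$, the function $f$ decreases, then increases to a local maximum in $(0.92,0.93)$, and then decreases.

On $[0.92,0.93]$, $\pi$ is decreasing and the denominator exceeds $0.0245$. Hence $f'\le0.42$ there. Also
\[
f(0.92)=-2.52573+2.38723+0.13126\pm0.00002<-0.0072 .
\]
The local maximum is therefore below $-0.003$. Finally, $f(0.28)<-0.15$. Thus $f<0$ on $(0,1)$ and $f\le-0.003$ on $[0.28,1)$.

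\end{document}
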